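# THE PROBABILITY OF OPTIMIZATION FAILURE IN AI RETRAINING DYNAMICS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An AI model that is greedily retrained on feedback from strategic users can get stuck at a suboptimal policy. The known general lower bounds on the probability of this event vanish as the game grows. With intents $I$, answers $A$, $K$ prompts and $n_0$ initial samples, they are $\exp(-\Theta(n_0|I||A|))$, or $\exp(-\Theta(n_0|I|))$ for generic games.

We study large games with many intents per prompt. For all but an exponentially small fraction of them, we prove two results. First, *every* initial prompting policy fails with probability at least $\exp(-O(n_0|I|/K))$, and this exponent is optimal. Second, a random initial prompting policy fails with probability *tending to one*, however much initial data is available. Both results extend to an arbitrary game perturbed by noise. We also obtain better bounds for unperturbed games of any size.

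## 1 INTRODUCTION

A deployed AI model shapes the data on which it is next trained. Users learn which prompts elicit the answers they want, and the designer then sees feedback only on those answers and only from those users. Anonymous (2026), henceforth FM, models this loop as a repeated game with aligned incentives. The main theorem of FM states that every non-degenerate instance suffers an *optimization failure* with positive probability. The bound is exponentially small in the size of the reward matrix, which leaves open whether large systems fail often.

We show that they do. We work with *smoothed* games, which include uniformly random reward matrices and Gaussian perturbations of arbitrary ones. Table 1 compares the bounds.

| Games | Initial prompting policy | Lower bound on $\mathbb P[\mathtt{FAIL}]$ | Source |
|---|---|---|---|
| non-degenerate | any | $\exp(-\Theta(n_0\lvert I\rvert\lvert A\rvert))$ | FM, Theorem 3.2 |
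| with a required answer | any | $\exp(-\Theta(n_0\lvert I\rvert))$ | FM, Theorem 3.4 |
| large, smoothed | any | $\exp(-\Theta(n_0\lvert I\rvert/K))$, optimal | Theorem 3.1 |
| large, smoothed | random | $1-e^{-\Omega(K)}-e^{-\Omega(\lvert I\rvert/K^4)}$ | Theorem 3.3 |
| with a null answer, all prompts needed | any | $\exp(-\Theta(n_0\lvert I\rvert/K))$ | Theorem 4.1 |

Table 1: Lower bounds on the failure probability.

The general bounds of FM come from unlucky initial data. Ours come from self-selection. Once many different answers are on offer, each is rated by users who like it, and retraining stops changing the model. We show that this happens before all $K$ optimal answers can be assembled, unless the very first model already offers them. A combinatorial argument then shows that the first model rarely does.

### 1.1 Related Work

**Retraining dynamics.** The model is due to FM. Their required-answer bound is the strongest earlier one that we know for smoothed games, and we reuse its argument in Lemma A.2. FM also obtain local exponents and near-certain failure under biclustering assumptions (their Theorems 3.9 and 3.11). These need exact zeros in the reward matrix, so they concern a set of games of measure zero.

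**Greedy bandits.** Banihashem et al. (2023) bound the failure probability of greedy play by combining anti-concentration with martingale inequalities, a pattern that we follow. Slivkins et al. (2025) and Banihashem et al. (2026) treat structured and episodic variants. In these models, the users who generate the feedback do not select themselves.

**Learning under user choice.** Competing learners tend to specialize to the users who choose them (Ginart et al., 2021; Narang et al., 2026). A learner that loses its users also stops learning (Aridor et al., 2025). Theorem 4.1(b) uses this effect at the level of a single prompt.

**Local search.** Jin et al. (2016) construct Gaussian mixtures on which randomly initialized EM fails with probability exponentially close to one. Lederman et al. (2026) show that, under high-dimensional noise, all roughly balanced partitions are fixed points of Lloyd's algorithm. Our Theorems 3.3 and 3.2 are similar in spirit to these two results, respectively, although the dynamics and the proofs differ. Smoothed analysis is due to Spielman & Teng (2004).

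## 2 Model and Preliminaries

**The retraining game.** There are finite sets of intents $I$, answers $A$ and prompts $[K]$, each of size at least two. Giving answer $a$ to intent $i$ yields an independent Bernoulli reward with mean $\mu_{i,a}\in[\alpha,1-\alpha]$, where $\alpha\in(0,1/2)$ is fixed.

The designer chooses an answer policy $\pi_{\mathtt A}:[K]\to A$. We call its image the *menu*. Each intent then uses a prompt that returns its best answer on the menu. Thus a menu $S$ has utility
$$u(S)=\sum_{i\in I}\max_{a\in S}\mu_{i,a}.$$
The optimal Nash value is $u^*=\max_{|S|\le K}u(S)$. A menu or answer policy is *optimal* if it attains $u^*$.

**Learning dynamics.** A surjective initial prompting policy $\pi_{\mathtt P}^{\mathtt{init}}:I\to[K]$ sends a set $I_p$ of intents to each prompt $p$. For each $i\in I_p$ and $a\in A$, the designer receives $n_0\ge1$ samples of $(i,a)$ and records them under $(p,a)$. The *estimate* of $(p,a)$ is the average of all rewards recorded under this pair.

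In round $t\ge1$, the policy $\pi^t_{\mathtt A}$ selects an answer with the largest estimate at every prompt. Let $S_t$ be its menu. Each intent best-responds and generates one reward, which is recorded under the prompt and answer that it used.

By default, both sides break ties by lowest index, as in the experiments of FM. Theorems 3.4 and 4.1 allow arbitrary tie-breaking, which may depend on the history.

**Definition 2.1** (FM). $\mathtt{FAIL}$ *is the event that* $\limsup_{T\to\infty}\frac1T\sum_{t\le T}u(S_t)<u^*$.

There are finitely many menus, so $\mathtt{FAIL}$ occurs if $S_t$ is suboptimal for all large $t$. It does not occur if $S_t$ is optimal for all large $t$.

**Smoothed games.** We measure sets of games as follows.

**Definition 2.2.** *Fix $L\ge1$. A random game is* $L$-smoothed *if the means $\mu_{i,a}$ are independent and each has a density, relative to the uniform law on $[\alpha,1-\alpha]$, with values in $[1/L,L]$.*

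The densities may differ across entries. The case $L=1$ is normalized Lebesgue measure. Adding $N(0,\sigma^2)$ noise to each entry of an arbitrary game, conditioned on staying in $[\alpha,1-\alpha]$, gives $L=e^{1/(2\sigma^2)}$.

The game is drawn once, and $\mathbb P[\mathtt{FAIL}]$ always refers to the realized game. Logarithms are natural. The constants $c,C>0$ depend only on $\alpha$ and $L$. We first take $c$ small enough and then $C$ large enough.

## 3 Optimization Failures in Smoothed Games

Theorems 3.1–3.3 concern game sizes with
$$C\le K<|A|\qquad\text{and}\qquad |I|\ge CK^4\log|A|. \tag{1}$$
They hold for every game that satisfies three explicit conditions (Definition B.1). We call such games *regular*.

**Theorem 3.1.** *Assume (1). An $L$-smoothed game is regular with probability at least $1-\exp(-c|I|/K^2)$. In every regular game and for every $n_0\ge1$:*

*(a) every initial prompting policy has* $\mathbb P[\mathtt{FAIL}]\ge\exp(-Cn_0|I|/K)$*;*

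*(b) some initial prompting policy has* $\mathbb P[\mathtt{FAIL}]\le\exp(-cn_0|I|/K)$.

The policy in (a) may be chosen with full knowledge of the game. The exponent improves on the main theorem of FM by a factor of order $K|A|$, and on their required-answer bound by a factor of order $K$.

*Proof Sketch.* If some prompt has $O(|I|/K^2)$ intents, we can afford to underestimate all $K$ optimal answers there. Otherwise, two wrong estimates at the smallest prompt make the first policy suboptimal, and the mechanism of Theorem 3.2 makes this error permanent. For (b), start from the users' best response to an optimal policy. □

**Failure via Self-Selection.** The structural fact behind our bounds is that retraining almost never turns a suboptimal first model into an optimal one.

**Theorem 3.2.** *Consider a regular game satisfying (1), any $n_0$, and any initial prompting policy with $|I_p|\ge C|I|/K^2$ for all $p$. Outside an event of probability at most $\exp(-c|I|/K^4)$,*
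$$\mathtt{FAIL}\ \text{ occurs if and only if }\ \pi^1_{\mathtt A}\text{ is suboptimal.}$$

*Proof Sketch.* On a menu with at least $K/2$ answers, the users of each answer rate it within $O(1/K)$ of $1-\alpha$. No large group of intents rates two answers that highly. So the first such menu is kept forever. A menu can at most double in size in one round, because only prompts that receive feedback can change. Hence a menu that starts with fewer than $K/2$ answers stops growing before it has $K$. □

**Failure with Probability Close to One.** To *reshuffle* a triple of prompts is to reassign each of its intents to one of the three prompts, independently and uniformly.

**Theorem 3.3.** *Consider a regular game satisfying (1) and any $n_0$. Take any initial prompting policy as in Theorem 3.2, and reshuffle $j$ disjoint triples of prompts before drawing the initial data. Then*
$$\mathbb P[\mathtt{FAIL}]\ \ge\ 1-e^{-j/10}-\exp(-c|I|/K^4).$$
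*For a uniformly random initial prompting policy, this holds with $j=\lfloor K/3\rfloor$.*

The probability includes the random choice of the policy, and a non-surjective outcome is counted as a success. For $j=\lfloor K/3\rfloor$, the bound tends to one as $K\to\infty$, uniformly in $n_0$. This remains true if the best possible triple is chosen for each intent and only the choice within the triple is left to chance.

*Proof Sketch.* By Theorem 3.2, success requires the first answers to be exactly the $K$ optimal ones. The same rule is applied to the intents at each prompt. We show that no rule gives the three parts of a random partition three prescribed answers with probability above $4/5$. An entropy argument compounds this loss over the triples. □

**Arbitrary Tie-Breaking.** At the cost of logarithmic factors, the bound of Theorem 3.1(a) holds for every tie-breaking rule and needs only logarithmically many intents per prompt.

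**Theorem 3.4.** *Let $2\le K<|A|$ and $m=C\log(|I||A|)$. With probability at least $1-2/|I|$, an $L$-smoothed game satisfies*
$$\mathbb P[\mathtt{FAIL}]\ \ge\ \exp\Big(-C\,\frac{n_0|I|}{K}\,\log|I|\,\log K\Big)$$
*for every $n_0$, every tie-breaking rule, and every initial prompting policy with $\min_p|I_p|\ge m$. If $|I|\ge K^2m$, the last restriction can be dropped.*

*Proof Sketch.* Some $O(\log|I|)$ answers together serve every intent well. Install these and one wrong answer on the smallest prompts, which takes $O(\log K)$ wrong estimates per prompt. All feedback then has a high mean, so these prompts never switch. □

**Remark 3.5.** *The constants are large and have not been optimized. Like the main theorem of FM, our results bound the probability of failure. The utility lost is positive, but it may be small relative to $|I|$.*

## 4 Optimization Failures in Arbitrary Games

We now drop smoothing and all size restrictions. Let $k^*$ be the smallest size of an optimal menu. An answer $z$ is *null* if $\mu_{i,z}<\mu_{i,a}$ for all $i$ and all $a\ne z$. A garbled response is a natural example.

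**Theorem 4.1.** *Consider any instance with $k^*\ge2$, under any tie-breaking rule. Let $s=K-k^*+2$ and $\rho=\alpha^{n_0|I|/K}$.*

*(a)* $\mathbb P[\mathtt{FAIL}]\ge\rho^{s|A|}$.

*(b) If there is a null answer, then* $\mathbb P[\mathtt{FAIL}]\ge\alpha\rho^{s}$. *If moreover $k^*=K$, then* $\mathbb P[\mathtt{FAIL}]\ge1-2e^{-\alpha\rho K}$.

In this notation, the general bound proved by FM is $\rho^{K|A|}$. We always have $s\le K$, and $s=2$ when all prompts are needed. The last bound in (b) tends to one as $K\to\infty$ whenever $n_0|I|=o(K\log K)$.

*Proof Sketch.* For (a), lock $s$ prompts on the same answer. For (b), a prompt that overestimates the null answer eventually loses all its users, so the error is never corrected. □

The original exponent cannot be improved for all games at once.

**Proposition 4.2.** *For all sizes with $|I|\ge2K$, some instance has a suboptimal answer policy and satisfies* $\mathbb P[\mathtt{FAIL}]\le\exp(-cn_0|I||A|)$.

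We do not know whether the bound of Theorem 3.1(a) holds for every game with a unique optimal menu of size $K$.

# APPENDICES

Throughout, $n=|I|$, $M=|A|$ and $w=1-2\alpha$.

## A Details from Preliminaries (Section 2)

Let $X$ be a sum of $N$ independent $[0,1]$-valued variables. We use Hoeffding's inequality, $\mathbb P[X\ge\mathbb EX+\gamma N]\le e^{-2\gamma^2N}$, and the Chernoff bounds
$$\mathbb P[X\ge2v]\le e^{-v/3}\ \ (v\ge\mathbb EX),\qquad \mathbb P[X\le v/2]\le e^{-v/8}\ \ (0\le v\le\mathbb EX). \tag{2}$$

**Lemma A.1.** *Rewards in $[0,1]$ arrive in batches, possibly empty. Given the past, the size of a batch is determined, its rewards are independent, and their means average at least $\ell+\gamma$, where $\gamma>0$. Let $N_t$ be the number of rewards in the first $t$ batches, and let $Y_t$ be their sum minus $\ell N_t$. For all $x,N\ge0$,*
$$\mathbb P[\exists t:\ N_t\ge N\text{ and }Y_t\le-x]\le\exp(-4\gamma x-2\gamma^2N).$$

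*Proof.* Hoeffding's lemma gives $\mathbb E e^{-4\gamma(r-\mathbb Er)}\le e^{2\gamma^2}$ for each reward $r$. Hence $\exp(-4\gamma Y_t+2\gamma^2N_t)$ is a nonnegative supermartingale starting at $1$. By Ville's inequality, it reaches a value $y$ with probability at most $1/y$. □

**Lemma A.2.** *Suppose there is a unique optimal menu $S^*$, and $|S^*|=K<M$. Then $\mathbb P[\mathtt{FAIL}]\ge\alpha^{n_0K|I_p|+1}$ for every prompt $p$ and every tie-breaking rule.*

*Proof.* Fix $b\notin S^*$. With at least the stated probability, all initial samples of $S^*$ at $p$ are $0$ and the first sample of $(p,b)$ is $1$. The estimate of $(p,b)$ then stays positive. So no answer of $S^*$ is ever played at $p$, and no menu equals $S^*$. □

## B Proofs for Smoothed Games (Section 3)

### B.1 Regular Games

Define the *deficit* $d_{i,a}=(1-\alpha-\mu_{i,a})/w$. In an $L$-smoothed game, the deficits are independent with densities in $[1/L,L]$ on $[0,1]$. Let $d(T,a)$ be the average of $d_{i,a}$ over $i\in T$. The *audience* of $a\in S$ is the set of intents whose best answer in $S$ is $a$. Put
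$$D=64L^5,\qquad N_0=\frac n{DK},\qquad m_0=\frac{2D^3n}{K^2},$$
and take $C\ge4D^3$.

**Definition B.1.** *A game is* regular *if the following hold.*

*(R1) Distinct maps $g:I\to A$ have distinct values $\sum_i\mu_{i,g(i)}$.*

*(R2) If $K/2\le|S|\le K$ and $T$ is the audience of $a\in S$, then $|T|\ge N_0$, $d(T,a)\le D/K$, and $d(T,b)\ge2/D$ for all $b\in A\setminus\{a\}$.*

*(R3) If $T\subseteq I$ and $|T|\ge m_0$, then at most one answer $a$ has $d(T,a)<2D/K$.*

By (R1), no intent is indifferent between two answers. By (R2), every answer in a menu of size $K$ is used. So enlarging a smaller menu to size $K$ strictly improves it, and distinct menus of size $K$ have distinct utilities. A regular game therefore has a unique optimal menu $S^*$, and $|S^*|=K$.

**Lemma B.2.** *Under (1), an $L$-smoothed game is regular with probability at least $1-e^{-cn/K^2}$.*

*Proof.* Condition (R1) holds almost surely.

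For (R2), fix $S,a,b$, let $k=|S|$, and let $\chi_i$ indicate that $i\in T$. Every deficit exceeds $x\in[0,1]$ with probability between $1-Lx$ and $e^{-x/L}$. Therefore
$$\mathbb E\chi_i\ge\frac1L\int_0^{1/L}(1-Lx)^{k-1}dx=\frac1{L^2k}. \tag{3}$$
Since $k-1\ge K/4$, we also have
$$\mathbb E\chi_i\le L\int_0^\infty e^{-(k-1)x/L}dx\le\frac{4L^2}K,\qquad \mathbb E[d_{i,a}\chi_i]\le L\int_0^\infty xe^{-(k-1)x/L}dx\le\frac{16L^3}{K^2}.$$
With the other deficits fixed, $\chi_i$ is nondecreasing in $d_{i,b}$. Hence $\mathbb E[d_{i,b}\chi_i]\ge\mathbb Ed_{i,b}\cdot\mathbb E\chi_i\ge1/(2L^3K)$.

Different intents are independent. By (2), each of the following four inequalities fails with probability at most $e^{-n/(16L^3K^2)}$:
$$\frac n{2L^2K}\le|T|\le\frac{8L^2n}K,\qquad\sum_{i\in T}d_{i,a}\le\frac{32L^3n}{K^2},\qquad\sum_{i\in T}d_{i,b}\ge\frac n{4L^3K}.$$
Together they give (R2) for $S,a,b$.

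For (R3), fix $a\ne b$. An intent has $d_{i,a}+d_{i,b}\le8D/K$ with probability at most $32L^2D^2/K^2$. By (2), except with probability $e^{-n/K^2}$, there are at most $64L^2D^2n/K^2\le m_0/2$ such intents. Then every $T$ with $|T|\ge m_0$ has $d(T,a)+d(T,b)\ge4D/K$.

There are at most $M^{K+2}$ choices of $(S,a,b)$ and at most $M^2$ pairs. A union bound and (1) finish the proof. □

### B.2 Proof of Theorem 3.2

We prove the theorem whenever $|I_p|\ge m_0$ for all $p$. Set
$$\ell=1-\alpha-\frac{3wD}{2K},\qquad\gamma=\frac{wD}{2K}.$$
Call the estimates *sparse* if each prompt has at most one estimate above $\ell$.

**Lemma B.3.** *In a regular game, condition on any initial data with sparse estimates. With probability at least $1-Ke^{-2\gamma^2N_0}$, the event $\mathtt{FAIL}$ occurs if and only if $\pi^1_{\mathtt A}$ is suboptimal.*

*Proof.* If the estimates are sparse, then every answer not being played at a prompt has estimate at most $\ell$ there. Only played answers are updated, so the estimates stay sparse.

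Under lowest-index tie-breaking, the whole audience of an answer uses a single prompt. Moreover, a prompt that receives no feedback keeps its answer. Thus at most $|S_t|$ prompts change after round $t$, and
$$|S_{t+1}|\le2|S_t|. \tag{4}$$

Let $\tau$ be the first round with $|S_\tau|\ge K/2$. If there is no such round, then all menus are suboptimal and the equivalence holds. Otherwise, condition on the history before the rewards of round $\tau$. We claim that the policy never changes again, except with probability $Ke^{-2\gamma^2N_0}$.

Consider a prompt $p$ used in round $\tau$. Until the policy first changes, $p$ receives one batch of rewards per round from a fixed audience. By (R2), each batch has at least $N_0$ rewards, and their means average at least $\ell+\gamma$. Apply Lemma A.1 with $x=0$ and $N=N_0$, taking empty batches after the first change. Except with probability $e^{-2\gamma^2N_0}$, the running average of these rewards exceeds $\ell$ after every batch.

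Let $h\le\ell$ be the largest estimate among the other answers at $p$. The played answer has an estimate of at least $h$ at the start of round $\tau$. After each batch, its estimate is a proper convex combination of that value and a number above $\ell$, so it exceeds $h$. Thus $p$ cannot take part in the first change. Unused prompts cannot either. A union bound proves the claim.

Suppose now that the policy is constant from round $\tau$ on. If $\tau=1$, the equivalence is immediate. If $\tau>1$, then $|S_1|<K/2$, and $|S_\tau|<K$ by (4). So $\pi^1_{\mathtt A}$ is suboptimal and $\mathtt{FAIL}$ occurs. □

Call a pair $(p,a)$ *low* if $d(I_p,a)\ge2D/K$. By (R3), all but at most one pair at each prompt are low. The initial estimate of a low pair has mean at most $\ell-\gamma$. By Hoeffding's inequality, it exceeds $\ell$ with probability at most $e^{-2\gamma^2m_0}$. The total exceptional probability is therefore at most
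$$\varepsilon:=KMe^{-2\gamma^2m_0}+Ke^{-2\gamma^2N_0}\le2KMe^{-w^2n/K^4}\le\tfrac12e^{-cn/K^4}, \tag{5}$$
where the last step uses (1). □

### B.3 Proof of Theorem 3.1

The first assertion is Lemma B.2.

**Part (a).** Let $p$ minimize $|I_p|$, so that $|I_p|\le n/K$. If $|I_p|<m_0$, then Lemma A.2 gives $\mathbb P[\mathtt{FAIL}]\ge\alpha^{2D^3n_0n/K+1}$, which suffices.

Otherwise all prompts have at least $m_0$ intents. Fix $b\notin S^*$. Let $\mathcal E$ be the event that all initial samples of $(p,b)$ are $1$, and that all initial samples of any other non-low pair at $p$ are $0$. At most two pairs are involved, so $\mathbb P[\mathcal E]\ge\alpha^{2n_0n/K}$.

The samples of the remaining pairs are independent of $\mathcal E$. Suppose that $\mathcal E$ holds and all remaining low pairs have estimates at most $\ell$. Then the estimates are sparse and $\pi^1_{\mathtt A}(p)=b$, so the first policy is suboptimal. By Lemma B.3 and (5),
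$$\mathbb P[\mathtt{FAIL}]\ge(1-\varepsilon)\,\mathbb P[\mathcal E]\ge\tfrac12\alpha^{2n_0n/K}.$$

**Part (b).** Write $S^*=\{a_1,\dots,a_K\}$, and let $I_p$ be the audience of $a_p$ in $S^*$. Set $\ell'=1-\alpha-3w/(2D)$ and $\gamma'=w/(2D)$. By (R2) and $K\ge D^2$, the average mean reward on $I_p$ is at least $\ell'+\gamma'$ for $a_p$ and at most $\ell'-\gamma'$ for every other answer.

Let $q=e^{-2\gamma'^2n_0N_0}$. For $a\ne a_p$, the initial estimate of $(p,a)$ exceeds $\ell'$ with probability at most $q$. For $(p,a_p)$, apply Lemma A.1 with $x=0$ and $N=n_0N_0$. The first batch consists of the initial samples. The later batches are the feedback at $p$ for as long as every prompt $p'$ plays $a_{p'}$. Except with probability $q$, the estimate of $(p,a_p)$ exceeds $\ell'$ after all of these batches.

Outside these events, the optimal policy is played in every round. Hence
$$\mathbb P[\mathtt{FAIL}]\le KMq=KM\exp\Big(-\frac{w^2n_0n}{2D^3K}\Big)\le e^{-cn_0n/K}.\qquad\square$$

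### B.4 Proof of Theorem 3.3

The first lemma quantifies the fact that the Kneser graph on pairs from six points is not 3-colorable, a small case of the theorem of Lovász (1978).

**Lemma B.4.** *Let $U$ be a finite set, let $f:2^U\to A$, and let $V\subseteq A$ have three elements. Assign each element of $U$ independently and uniformly to one of $T_1,T_2,T_3$. Then*
$$\mathbb P\big[\{f(T_1),f(T_2),f(T_3)\}=V\big]\le4/5.$$

*Proof.* Throw the elements of $U$ independently and uniformly into bins $B_1,\dots,B_6$. Give the edge $xy$ of the complete graph on six vertices the color $f(B_x\cup B_y)$. For each of the 15 perfect matchings, the three unions of bins have the law of $(T_1,T_2,T_3)$. So it suffices to show that, in any edge coloring, at most 12 perfect matchings have color set $V$.

Each edge lies in three perfect matchings. If some color of $V$ has at most four edges, we are done. Otherwise each color of $V$ has exactly five of the 15 edges. Any two five-edge stars share an edge, so one of these color classes, say $F$, is not a star.

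Four or more pairwise intersecting edges form a star, so $F$ contains disjoint edges $e,e'$. Suppose this were its only disjoint pair. Then $F\setminus\{e\}$ and $F\setminus\{e'\}$ would be stars with three common edges. They would have the same center, and $e,e'$ would meet. So $F$ contains at least two disjoint pairs.

Each disjoint pair lies in a perfect matching. Hence two matchings contain at least two edges of $F$ each, or one matching contains three. The 15 matchings contain 15 edges of $F$ in total, counted with multiplicity, so at least two of them contain none. Thus at least three matchings do not have color set $V$. □

The second lemma uses the random-order entropy method of Radhakrishnan (1997).

**Lemma B.5.** *Let $V_1,\dots,V_j$ be independent random subsets of $A$, each of size at most three. Suppose each takes any given three-element value with probability at most $4/5$. For every $W\subseteq A$ with $|W|=3j$,*
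$$\mathbb P[V_1\cup\dots\cup V_j=W]\le e^{-j/10}.$$

*Proof.* Let $P_b$ be the law of $V_b$, and let $P$ be the product law. Let $\mathcal E$ be the event in question. Assume $P(\mathcal E)>0$, and put $Q=P(\cdot\mid\mathcal E)$. Under $Q$, the sets partition $W$ into triples.

Fix an order of the indices. Let $\mathcal F_b$ be the family of three-element subsets of $W$ that avoid all sets preceding $V_b$. Given those sets, the $Q$-law of $V_b$ is supported on $\mathcal F_b$. Its relative entropy with respect to $P_b$ is therefore at least $-\log P_b(\mathcal F_b)\ge1-P_b(\mathcal F_b)$. The chain rule gives
$$-\log P(\mathcal E)=\mathrm{KL}(Q\,\|\,P)\ge\sum_{b=1}^j\mathbb E_Q\big[1-P_b(\mathcal F_b)\big]. \tag{6}$$

Now average (6) over a uniformly random order. Fix an outcome in $\mathcal E$, an index $b$, and a set $V'\ne V_b$. If $V'$ is not a three-element subset of $W$, it never belongs to $\mathcal F_b$. Otherwise it meets $V_{b'}$ for some $b'\ne b$, and $b'$ precedes $b$ with probability $1/2$. So the average of $1-P_b(\mathcal F_b)$ over the order is at least $\frac12(1-P_b(\{V_b\}))\ge\frac1{10}$. Thus $-\log P(\mathcal E)\ge j/10$. □

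We now prove the theorem. Draw the $n_0$ samples of every intent–answer pair before reshuffling. This does not change the joint law. Given these samples, let $f(T)$ be the lowest-index answer with the largest total sampled reward over the intents in $T$. Then $\pi^1_{\mathtt A}(p)=f(I_p)$ for every $p$.

Let $V_b$ be the set of first answers at the $b$-th triple. Given the samples, these sets are independent, and Lemma B.4 applies to each. The first policy can be optimal only if the other $K-3j$ prompts give distinct answers of $S^*$ and the union of the $V_b$ is the rest of $S^*$. By Lemma B.5, this has probability at most $e^{-j/10}$.

After reshuffling, each $|I_p|$ is either unchanged or binomial, and its mean is at least $Cn/K^2\ge2m_0$. By (2), all these sizes are at least $m_0$ except with probability $Ke^{-m_0/4}\le\frac12e^{-cn/K^4}$. Appendix B.2 and (5) now give the bound.

Finally, consider a uniformly random map $I\to[K]$. Its law is unchanged by reshuffling $\lfloor K/3\rfloor$ fixed disjoint triples, so its first policy is optimal with probability at most $e^{-\lfloor K/3\rfloor/10}$. Each $|I_p|$ is binomial with mean $n/K\ge2m_0$, so the same bound follows. The failures we have counted all have a surjective initial policy, so conditioning on surjectivity preserves the bound. □

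### B.5 Proof of Theorem 3.4

We may assume $n\ge Km$, since otherwise the statement is empty. Put
$$\delta=\frac1{3e^3L},\qquad r=\Big\lceil\frac{2L}\delta\log n\Big\rceil,\qquad h=\lceil2+2\log K\rceil.$$
We first show that the following three properties hold together with probability at least $1-2/n$.

*(i) There is a unique optimal menu $S^*$, and $|S^*|=K$.* By (3) with $k=M$, each answer is the favorite of a given intent with probability at least $1/(L^2M)$. Let $v=\min\{K-1,M-K+1\}$, and note that $(M-K+1)/M\ge v/(2K)$. There are at most $M^v$ sets of $K-1$ answers. So the intents have fewer than $K$ distinct favorites with probability at most $(Me^{-n/(2L^2K)})^v\le1/(2n)$.

Suppose there are at least $K$ favorites and that (R1) holds. There is a unique best map $I\to A$ among those using at most $K$ answers. If it used fewer than $K$, some intent would not receive its favorite, and we could improve the map by giving it that answer. So the map uses exactly $K$ answers, which proves (i).

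*(ii) Every $T\subseteq I$ with $|T|\ge\max\{m,n/K^2\}$ has fewer than $h$ answers with $d(T,a)<3\delta$.* Fix $a$ and a set $T$ of size $t$. The volume formula for a simplex gives
$$\mathbb P[d(T,a)<3\delta]\le\frac{(3L\delta t)^t}{t!}\le e^{-2t}.$$
Different answers are independent. There are at most $(eK^2)^t$ sets $T$ of size $t\ge n/K^2$, and at most $M^h\le e^{th}$ sets of $h$ answers. So the property fails at size $t$ with probability at most $(eK^2e^{-h})^t\le e^{-t}$. The sum over $t\ge m$ is at most $1/(2n)$.

*(iii) If $r<K$, every intent has deficit at most $\delta$ for one of the first $r$ answers.* This fails with probability at most $n(1-\delta/L)^r\le1/n$.

Fix a game with these properties. If $\min_p|I_p|<n/K^2$ or $r\ge K$, then $K\min_p|I_p|\le rn/K$, and Lemma A.2 gives the bound. This also covers every policy with $\min_p|I_p|<m$ when $n\ge K^2m$.

In the remaining case, (ii) applies to every $I_p$. Let $R$ consist of the first $r$ answers and some answer outside $S^*$, which may already be among them. Assign the answers of $R$ bijectively to the $|R|\le r+1\le K$ smallest prompts, and call these prompts *pinned*.

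Let $\mathcal E$ be the event that, at each pinned prompt $p$, the assigned answer has all initial samples equal to $1$, and every other answer with $d(I_p,a)<3\delta$ has all initial samples equal to $0$. The pinned prompts have at most $(r+1)n/K$ intents in total. By (ii),
$$\mathbb P[\mathcal E]\ge\alpha^{n_0h(r+1)n/K}.$$

Condition on $\mathcal E$, and put $\ell''=1-\alpha-2w\delta$. Each remaining initial estimate at a pinned prompt exceeds $\ell''$ with probability at most $e^{-2w^2\delta^2m}$.

As long as all pinned prompts play their assigned answers, (iii) gives every intent a mean reward of at least $\ell''+w\delta$, however ties are broken. The initial rewards of an assigned answer exceed $\ell''$ by a total of $n_0|I_p|(1-\ell'')\ge\alpha m$. By Lemma A.1, the feedback from this period brings its estimate down to $\ell''$ or below with probability at most $e^{-4w\delta\alpha m}$.

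For large $C$, these exceptional probabilities sum to at most $1/2$. Outside them, the pinned prompts play their assigned answers forever, so every menu contains an answer outside $S^*$. Thus $\mathbb P[\mathtt{FAIL}]\ge\frac12\mathbb P[\mathcal E]$. Since $h(r+1)=O(\log K\log n)$, the theorem follows. □

## C Proofs for Arbitrary Games (Section 4)

### C.1 Proof of Theorem 4.1

The $s$ smallest prompts have at most $sn/K$ intents in total.

**Part (a).** Fix an answer $a$. With probability at least $\rho^{sM}$, all initial samples at these prompts are $1$ for $a$ and $0$ for every other answer. All $s$ prompts then play $a$ forever. Every menu has at most $K-s+1=k^*-1$ answers, so $\mathtt{FAIL}$ occurs.

**Part (b).** Let $z$ be the null answer. Let $H_p$ be the event that all initial samples of $(p,z)$ are $1$. Let $G_p$ be the event that they are all $0$ and that one fixed sample of another answer at $p$ is $1$. With $\rho_p=\alpha^{n_0|I_p|}$, we have $\mathbb P[H_p]\ge\rho_p$ and $\mathbb P[G_p]\ge\alpha\rho_p$. Events at different prompts are independent.

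If $G_q$ holds for some $q$, then $q$ never plays $z$. A better answer is thus always available, and no intent ever receives $z$.

If $H_p$ also holds, then the estimate of $(p,z)$ stays at $1$, so $p$ plays only answers with estimate $1$. Each round in which $p$ is used produces a zero reward there with conditional probability at least $\alpha$. A zero reward excludes the current answer at $p$ forever. There are finitely many answers, so almost surely $p$ is used only finitely often.

With probability at least $\alpha\rho^s$, one of the $s$ smallest prompts satisfies $G_q$ and the others satisfy $H_p$. Eventually at most $k^*-1$ prompts are used in each round, and $\mathtt{FAIL}$ follows.

If $k^*=K$, any one event $G_q$ together with any one event $H_p$ suffices. By convexity, $\sum_p\rho_p\ge K\rho$. Hence $\mathbb P[\mathtt{FAIL}]\ge1-e^{-\rho K}-e^{-\alpha\rho K}\ge1-2e^{-\alpha\rho K}$. □

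### C.2 Proof of Proposition 4.2

Give one answer $z$ mean $\alpha$ for all intents, and give all other answers mean $1-\alpha$. Let $|I_1|=n-K+1\ge n/2$. The only suboptimal policy plays $z$ at every prompt, and under it all intents use prompt 1.

On $\mathtt{FAIL}$, this policy is played infinitely often, so the estimate of $(1,z)$ tends to $\alpha<1/2$ almost surely. Since $z$ continues to be chosen, every other estimate at prompt 1 must at some time be below $1/2$.

All intents are identical. We may therefore draw the rewards of the $M-1$ other pairs at prompt 1 in advance, as independent i.i.d. Bernoulli$(1-\alpha)$ sequences. Apply Lemma A.1 with $\ell=1/2$, $\gamma=w/2$, $x=0$ and $N=n_0|I_1|$. The running average of one such sequence is at most $1/2$ at some length of at least $N$ with probability at most $e^{-w^2n_0n/4}$. By independence,
$$\mathbb P[\mathtt{FAIL}]\le\exp\big(-w^2n_0n(M-1)/4\big).\qquad\square$$
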